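# Approximating every three-dimensional convex body with polylogarithmically many Lorentz cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Iteration bounds in symmetric conic optimization depend on the order of the cone, and a Lorentz cone has order two regardless of its dimension. We show that this allows formulations of very small order for convex sets of dimension at most three. Every convex body in $\mathbb R^3$, with no assumption on smoothness or curvature, can be approximated to relative accuracy $\epsilon$ using $\mathcal O(\log^{37}(1/\epsilon))$ Lorentz cones. Every polytope in $\mathbb R^3$ given by any number of inequalities with $B$-bit integer coefficients has an exact formulation with $\mathcal O(B^{37})$ Lorentz cones. Every convex $n$-gon, with arbitrary real vertices, has an exact formulation with $\mathcal O(\log^5 n)$ Lorentz cones. For polygons, linear and semidefinite formulations are known to need order $n^{\Omega(1)}$ in the worst case. Our cones have large dimension, so the results bound the order and not the running time.

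**Keywords** symmetric conic optimization · Lorentz cone · extended formulation · slack matrix · factorization norm

**Mathematics Subject Classification** 90C25 · 90C51 · 52B10

## 1 Introduction

Symmetric conic optimization (SCO) is the common framework in which primal-dual interior point methods treat linear optimization (LO), second-order conic optimization and semidefinite optimization (SDO). The iteration bounds of these methods involve the cone only through its order. It is therefore natural to ask which convex sets can be modeled with symmetric cones of small order.

A symmetric cone $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra, and its *order* $r$ is the rank of that algebra [4]. The order is additive over Cartesian products. It equals $n$ for $\mathbb R^n_+$ and for the $n\times n$ positive semidefinite matrices. For every $m\ge1$, it equals two for the Lorentz cone

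$$\mathcal L^{m+1}=\{(\xi_0,\bar\xi)\in\mathbb R\times\mathbb R^m:\ \xi_0\ge\|\bar\xi\|\}.$$

A *formulation* of a convex set $C$ over $\mathcal K$ is a representation

$$C=\{z:\ Ez+F\xi=g\ \text{ for some }\xi\in\mathcal K\}.$$

Nesterov and Todd [13] developed primal-dual methods with $\mathcal O(\sqrt r L)$ iterations, where $L$ is the logarithm of the required reduction of the duality gap. Mohammad-Nezhad and Terlaky [12] obtained $\mathcal O(\tau rL)$ iterations for the Dikin-type affine scaling method, where $\tau$ measures proximity to the central path. These bounds look the same as their SDO counterparts. Any gain from passing to SCO must thus come from a smaller $r$. The gain is evident for a Euclidean ball, but not for a polytope.

Yannakakis [18] related linear formulations to factorizations of slack matrices, and Gouveia et al. [7] extended this relation to general cones. Ben-Tal and Nemirovski [2] approximated the disk with $\mathcal O(\log(1/\epsilon))$ linear inequalities by exploiting its symmetry. General polygons behave differently. Fiorini et al. [6] found $n$-gons with integer vertices in $[2n]\times[4n^2]$ that need LO order $\Omega((n/\log n)^{1/2})$. Briët et al. [3] proved the corresponding bound $\Omega((n/\log n)^{1/4})$ for SDO, and generic $n$-gons need SDO order at least $(2n)^{1/4}$ [8].

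On the positive side, Shitov [16] gave linear formulations of order $\mathcal O(n^{2/3})$ for all $n$-gons. Kwan et al. [9] obtained $\mathcal O(\sqrt n)$ for polygons inscribed in a circle and for two models of random polytopes in fixed dimension. Lorentz cones represent every closed convex semialgebraic set in the plane [15], but not the $3\times3$ semidefinite cone [5]. Formulations of regular polygons with few Lorentz cones were explored numerically in [17]. We know of no earlier subpolynomial bound on the order of a symmetric cone that covers all polygons.

In this paper, we prove polylogarithmic bounds on the number of Lorentz cones in three settings:

- $\mathcal O(B^{37})$ cones represent exactly any polytope in $\mathbb R^3$ defined by inequalities with $B$-bit integer coefficients (Theorem 1).
- $\mathcal O(\log^{37}(1/\epsilon))$ cones approximate any convex body in $\mathbb R^3$ (Theorem 2).
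- $\mathcal O(\log^5 n)$ cones represent exactly any convex $n$-gon (Theorem 3).

All implied constants are absolute. In view of [3,6], the worst-case order for these classes is exponentially smaller in SCO than in LO or SDO.

Several ingredients have predecessors. Kwan et al. [9], building on Shitov's work, let well-separated patches of a slack matrix share factors and subtract the resulting cross terms. They also rescale rows to handle patches of unequal size. Coloring separated pieces at every scale goes back at least to Assouad [1], and the intervals of Section 3.2 resemble rectilinear layouts of planar graphs [14]. The main new step is Lemma 5, which separates the small slacks of an arbitrary three-dimensional polytope.

Section 2 explains how one Lorentz cone can replace many linear terms. Section 3 studies small slacks in dimension three, and Section 4 derives the bounds on the order. Section 5 treats polygons with real data. The Appendix collects the required facts on the factorization norm $\gamma_2$.

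## 2 Slack matrices and Lorentz factorizations

Let $S$ be a matrix with finite row set $X$ and column set $Y$. A *$k$-factorization* of $S$ is a representation $S(x,y)=U(x)^TV(y)$ in which all $U(x)$ and $V(y)$ lie in one product of $k$ Lorentz cones. The numbers $k$ add when matrices are added or placed side by side.

A *rectangle* is a set $X'\times Y'\subset X\times Y$. A family of rectangles is *diagonal* if their row sets are pairwise disjoint and their column sets are pairwise disjoint.

The *slack matrix* of a polytope $P=\{z:\ d_y^Tz\le g_y,\ y\in Y\}$ has entries $S(x,y)=g_y-d_y^Tx$, where $x$ runs over the vertices. The first lemma is a special case of the factorization theorem in [7].

**Lemma 1** *Suppose that $P$ has $n$ vertices and its slack matrix has a $k$-factorization. Then $P$ has a formulation with $k$ Lorentz cones, each of dimension at most $n+1$.*

*Proof* In each cone, project the parts $\bar\xi$ of the column vectors onto the span of the corresponding parts of the $n$ row vectors. This preserves cone membership and all inner products, and it gives the bound on the dimension. Now consider

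$$\{z:\ \text{there is }\xi\in\mathcal K\text{ with } g_y-d_y^Tz=\xi^TV(y)\text{ for all }y\}.$$

This set is convex and contains every vertex. It is contained in $P$ because $\mathcal K$ is self-dual. □

The next lemma merges a whole class of rank-one terms into one cone. Merging creates cross terms, and the remaining coordinates of the cones cancel them.

**Lemma 2** *Let finitely many pairs $\alpha_i\in\mathbb R_+^X$, $\beta_i\in\mathbb R_+^Y$ be divided into $k$ classes, and put*

$$G(x,y)=\sum_{i\ne j\text{ in the same class}}\alpha_i(x)\beta_j(y).$$

*Suppose that*

$$S(x,y)=G(x,y)+\sum_i\alpha_i(x)\beta_i(y)\bigl(1+H_i(x,y)\bigr),\tag{1}$$

*where $H_i$ is a matrix on the support of $\alpha_i\beta_i^T$ with $\gamma_2(H_i)\le1$. Then $S$ has a $k$-factorization.*

*Proof* Write $H_i(x,y)=p_i(x)^Tq_i(y)$ with vectors of norm at most one, extended by zero outside the support. For each class $c$, define

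$$U_c(x)=\Bigl(\sum_{i\in c}\alpha_i(x),\ \bigl(\alpha_i(x)p_i(x)\bigr)_{i\in c}\Bigr),\qquad V_c(y)=\Bigl(\sum_{i\in c}\beta_i(y),\ \bigl(\beta_i(y)q_i(y)\bigr)_{i\in c}\Bigr).$$

Both vectors lie in a Lorentz cone, and $\sum_cU_c(x)^TV_c(y)$ equals the right-hand side of (1). □

## 3 Small slacks in dimension three

Let $0<\delta\le1/2$ and $\ell=\lceil\log_2(1/\delta)\rceil$. We call $S$ *$\delta$-admissible* if

$$S(x,y)=u_x+v_y+a_xt_y+b_ys_x\ \in\ \{0\}\cup[\delta,6],\tag{2}$$

where $u_x,a_x,s_x,b_y,t_y\in[-1,1]$ and $v_y\in\mathbb R$. We identify the row $x$ with $(u_x,a_x,s_x)$ and the column $y$ with $(v_y,b_y,t_y)$. The formula in (2) extends $S$ to a function that is affine in each argument.

Throughout this section, $S$ is $\delta$-admissible. A row $x$ and a column $y$ are *$\theta$-close* if $S(x,y)\le\theta$.

### 3.1 Triangular patterns

A volume argument limits the length of triangular patterns in $S$.

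**Lemma 3** *Let $\theta\ge\delta$. Suppose that rows $x_1,\dots,x_m$ and columns $y_1,\dots,y_m$ satisfy $S(x_i,y_j)\le\theta$ for $i<j$, and $S(x_j,y_j)\ge46\theta$ for all $j$. Then $m\le7\ell$.*

*Proof* Put $Q_j=\operatorname{conv}\{x_1,\dots,x_j\}+[-\theta,\theta]^3$. On $Q_{j-1}$, the function $S(\cdot,y_j)$ takes values in $[-3\theta,4\theta]$. Let $\omega$ be the Euclidean norm of its gradient. Some level section of $Q_{j-1}$ has area at least $\omega\operatorname{vol}(Q_{j-1})/(7\theta)$, and $x_j$ is at distance at least $42\theta/\omega$ from the plane of that section.

The pyramid over the section with apex $x_j$ lies in $Q_j$, so $\operatorname{vol}Q_j\ge2\operatorname{vol}Q_{j-1}$. Since $\operatorname{vol}Q_1=8\theta^3$ and $\operatorname{vol}Q_m\le8(1+\theta)^3$, we obtain $m\le1+3\log_2(1+1/\delta)\le7\ell$. □

### 3.2 An exchange inequality

Fix $\theta\in[\delta,6]$. For a column $y$ with at least one close row, let

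$$I_y=[\min s_x-\theta,\ \max s_x+\theta],$$

where $x$ runs over the rows close to $y$. For a row $x$ with at least one close column, define $J_x$ in the same way from the numbers $t_y$. These intervals have lengths in $[2\delta,14]$.

For each $s_0\in I_y$, there is a *witness* $\bar x=x^\circ+(\theta,0,\eta)$ with $s$-coordinate $s_0$. Here $x^\circ$ is a convex combination of rows close to $y$, and $|\eta|\le\theta$. Likewise, each $t_0\in J_x$ has a witness $\bar y=y^\circ+(\theta,0,\eta')$ with $t$-coordinate $t_0$. Each of the two shifts increases $S$ by an amount in $[0,2\theta]$. Hence, for all $x'\in X$ and $y'\in Y$,

$$S(\bar x,y),\ S(x,\bar y)\le3\theta,\qquad S(\bar x,y'),\ S(x',\bar y),\ S(\bar x,\bar y)\ge0.\tag{3}$$

When the intervals have common points, the witnesses force an approximate Monge property.

**Lemma 4** *Let $X'\subset X$ and $Y'\subset Y$, and let $h,h'>0$. Suppose that $s_0\in I_y$ for all $y\in Y'$ and $t_0\in J_x$ for all $x\in X'$. Suppose also that the numbers $s_x-s_0$, $x\in X'$, have one sign and moduli in $[h,2h]$, and that the numbers $t_y-t_0$, $y\in Y'$, have one sign and moduli in $[h',2h']$. Order $X'$ and $Y'$ by these moduli, breaking ties arbitrarily. Then, for $x\le x'$ and $y\le y'$,*

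$$S(x,y)+S(x',y')\le4\bigl(S(x,y')+S(x',y)+6\theta\bigr).\tag{4}$$

*Proof* Translations and reflections of $s$ and $t$ preserve the algebraic form of (2), after redefining the other coordinates. We may therefore assume $s_0=t_0=0$, $s_x\in[h,2h]$ and $t_y\in[h',2h']$. We mark the coordinates of $x',y'$ by primes and those of the witnesses by bars.

Let $\bar y$ be the witness for $0\in J_x$. By (3), we have $u+\bar v+\bar bs\le3\theta$ and $u'+\bar v+\bar bs'\ge0$. Dividing by $s$ and $s'$ and subtracting gives the first inequality below. The witness $\bar x$ for $0\in I_y$ gives the second:

$$\frac{u'}{s'}-\frac us\ge\bar v\Bigl(\frac1s-\frac1{s'}\Bigr)-\frac{3\theta}s,\qquad \frac{v'}{t'}-\frac vt\ge\bar u\Bigl(\frac1t-\frac1{t'}\Bigr)-\frac{3\theta}t.$$

Put $\tilde S(x,y)=S(x,y)/(s_xt_y)$. Then

$$\begin{aligned}
&\tilde S(x,y')+\tilde S(x',y)-\tilde S(x,y)-\tilde S(x',y')\\
&\quad=\Bigl(\frac{u'}{s'}-\frac us\Bigr)\Bigl(\frac1t-\frac1{t'}\Bigr)+\Bigl(\frac{v'}{t'}-\frac vt\Bigr)\Bigl(\frac1s-\frac1{s'}\Bigr)\\
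&\quad\ge(\bar u+\bar v)\Bigl(\frac1s-\frac1{s'}\Bigr)\Bigl(\frac1t-\frac1{t'}\Bigr)-\frac{6\theta}{st}\ \ge\ -\frac{6\theta}{hh'},
\end{aligned}$$

because $\bar u+\bar v=S(\bar x,\bar y)\ge0$. All four denominators $s_xt_y$ lie in $[hh',4hh']$, so (4) follows. □

### 3.3 Decomposition into tiles

Inside a given rectangle, the $\theta$-close pairs form a bipartite graph. If a connected component has at least one edge, the product of its row set and its column set is called a *$\theta$-tile*. The tiles of one rectangle form a diagonal family. A row and a column taken from different tiles of that rectangle have slack greater than $\theta$.

**Lemma 5** *There is $\Delta=\mathcal O(\ell^3)$ with the following property. For every $\theta\ge\delta$, the set $X\times Y$ has a partition $\mathcal P_\theta$ into at most $\Delta$ rectangles such that $S\le8000\,\theta$ on all their $\theta$-tiles.*

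*Proof* For $\theta>6$, one rectangle suffices. Let $\theta\le6$. Two rectangles without edges cover the rows and columns that have no close partner, so we disregard these rows and columns.

*Step 1: reduction to Lemma 4.* Group the columns by the power of two $h$ with $4h\le|I_y|<8h$. Group the rows by the power of two $h'$ with $4h'\le|J_x|<8h'$. This gives $\mathcal O(\ell^2)$ rectangles. In each of them, split the rows according to $\lfloor s_x/h\rfloor \bmod 9$ and the columns according to $\lfloor t_y/h'\rfloor\bmod 9$.

An interval $I_y$ meets at most one grid interval $[ih,(i+1)h)$ with the prescribed residue of $i$. If it meets one, then it contains $(i-1)h$ or $(i+2)h$, since $|I_y|\ge4h$. Split the columns into two groups according to whether it contains $(i-1)h$. Split the rows in the same way using $J_x$. There are still $\mathcal O(\ell^2)$ rectangles.

By connectivity, all $s_x$ of a tile lie in a single grid interval, and so do all its $t_y$. Thus every tile satisfies the hypotheses of Lemma 4.

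*Step 2: cutting a tile into runs.* Fix a tile, ordered as in Lemma 4. In this step, all rows and columns belong to that tile. Call a run of consecutive rows *good* if every column that is close to one of its rows has slack at most $8000\theta$ on all of them. Single rows are good. Cut the rows greedily into maximal good runs, from left to right. The union of two successive runs is then not good.

Fix a column $y$, and let $x_-$ and $x_+$ be its first and last close rows. Every row $x\in[x_-,x_+]$ is close to some column $y'$. If $y\le y'$, apply (4) to the rows $x\le x_+$. Otherwise, apply it to $x_-\le x$. In both cases,

$$S(x,y)\le32\theta\qquad\text{for }x_-\le x\le x_+.\tag{5}$$

Consider any collection of disjoint runs inside $[x_-,x_+]$ that are not good. For the $j$th run, choose a column $y_j$ and rows $p_j,q_j$ of the run with

$$S(p_j,y_j)\le\theta,\qquad S(q_j,y_j)>8000\theta.$$

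If $y_j\ge y$, then (4) and (5) give

$$S(x,y_j)\le4(\theta+32\theta+6\theta)=156\theta\qquad\text{for }p_j\le x\le x_+.$$

List the pairs $(q_j,y_j)$ with $y_j\ge y$ by their runs, from right to left. Since $8000>46\cdot156$, Lemma 3 with threshold $156\theta$ shows that there are at most $7\ell$ such pairs. Inequality (4) is unchanged when both orders are reversed, so the same bound holds for $y_j\le y$. The collection therefore has at most $14\ell$ members. Consequently, $[x_-,x_+]$ meets at most $28\ell+3$ of the greedy runs.

*Step 3: the final partition.* Number the greedy runs of each tile consecutively. Split the rows of each rectangle from Step 1 by this number modulo $28\ell+3$, assigning rows outside all tiles arbitrarily. This gives $\mathcal O(\ell^3)$ rectangles.

In each of them, the rows close to a given column lie in a single good run. Hence the rows of each new tile lie in one good run, and each of its columns is close to a row of that run. The bound $8000\theta$ follows. □

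## 4 Order analysis in dimension three

We now apply Lemma 5 at all scales, in order to cut the support of $S$ into nearly constant blocks that can be merged by Lemma 2.

**Lemma 6** *Every $\delta$-admissible matrix has an $\mathcal O(\ell^{37})$-factorization.*

*Proof* Put $\theta_k=48\cdot2^{-k}$ for $0\le k\le k^*$, where $k^*=\mathcal O(\ell)$ is the first index with $\theta_{k^*}<4\delta$. Note that $\theta_{k^*}\ge2\delta$.

*Step 1: bricks.* On a tile of $\mathcal P_{\theta_k}$, the matrix $S$ has rank at most four and entries in $[0,8000\theta_k]$. By Lemma A.2, its rows can be divided into a bounded number of groups of diameter at most $\theta_k/256$ in the maximum norm. The same holds for its columns. The tile is thus divided into at most $c_1$ rectangles, where $c_1$ is an absolute constant, and $S$ varies by at most $\theta_k/128$ on each of them. We call them *bricks of level $k$* and number them within each tile.

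A brick is *low* if it contains an entry at most $\theta_k/8$. Let $N_k$ be the union of the low bricks of level $k$. Then

$$\{S\le\theta_k/8\}\subset N_k\subset\{S\le\theta_k/4\}.$$

Hence $X\times Y=N_0\supset N_1\supset\dots\supset N_{k^*}=\{S=0\}$. For $k<k^*$, every pair in $N_k$ is $\theta_{k+1}$-close, so it also lies in a brick of level $k+1$.

*Step 2: blocks.* Put $T=c_1^2\Delta^3$ and $M=8T$. For $k<k^*$, a *block of level $k$* is a nonempty intersection of

- a low brick of level $k$,
- a brick of level $k+1$ that is not low, and
- a rectangle of $\mathcal P_{M\theta_k}$.

The blocks of level $k$ are rectangles that partition $N_k\setminus N_{k+1}$. All blocks together partition the support of $S$. On a block of level $k$,

$$\theta_k/16<S\le\theta_k/4.\tag{6}$$

The *type* of a block records its two brick numbers and the rectangles of $\mathcal P_{\theta_k}$, $\mathcal P_{\theta_{k+1}}$ and $\mathcal P_{M\theta_k}$ that contain it. There are at most $T$ types per level.

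Two distinct blocks of the same level and type lie in different tiles of one rectangle, either of $\mathcal P_{\theta_k}$ or of $\mathcal P_{\theta_{k+1}}$. Thus the blocks of one level and type form a diagonal family. A row of one and a column of another have slack greater than $\theta_k/2$.

*Step 3: classes.* By (6), every block of level $k$ lies in a single tile of $\mathcal P_{M\theta_k}$. Consider the blocks of one type inside one such tile. Choose a row from each, and restrict these rows to the columns of the tile.

The resulting vectors lie in an affine space of dimension at most three. By (6) and Step 2, their mutual distances in the maximum norm exceed $\theta_k/4$. By Lemma 5, these distances are at most $8000M\theta_k$. Lemma A.2 shows that there are $\mathcal O(M^3)$ such blocks. Give them distinct colors, reusing the same colors in every tile.

A *class* consists of all blocks of one level, type and color. The number of classes is

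$$\mathcal O(\ell TM^3)=\mathcal O(\ell\Delta^{12})=\mathcal O(\ell^{37}).$$

Distinct blocks of a class of level $k$ lie in different tiles of one rectangle of $\mathcal P_{M\theta_k}$. Therefore, if $x$ is a row of one and $y$ is a column of the other, then

$$S(x,y)>M\theta_k.\tag{7}$$

*Step 4: cross terms.* For a block $R=X_R\times Y_R$, let $w_R=\min_RS$, $\alpha_R=\mathbf 1_{X_R}$ and $\beta_R=w_R\mathbf 1_{Y_R}$. Let $G$ be the matrix of cross terms in Lemma 2. By (7), $G$ vanishes wherever $S$ does.

The contribution to $G$ of one type of level $k$ is

$$\sum_{c}\Bigl(\sum_{R\in c}\alpha_R\Bigr)\Bigl(\sum_{R\in c}\beta_R\Bigr)^T-\sum_R\alpha_R\beta_R^T,$$

where $c$ and $R$ run over the classes and blocks of that type. Each of the two sums is supported on a diagonal family, with rank-one pieces whose entries are at most $\theta_k/4$. By Lemma A.1, the contribution has $\gamma_2$-norm at most $\theta_k/2$.

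Now fix a block $R$ of level $j$. By (6) and (7), only levels with $\theta_k<\theta_j/(4M)$ contribute to $G$ on $R$. These $\theta_k$ sum to less than $\theta_j/(2M)$, so

$$\gamma_2(G|_R)\le\frac{T\theta_j}{4M}=\frac{\theta_j}{32}.$$

By (2), the matrix $(S-w_R)|_R$ has rank at most four. Its entries lie in $[0,\theta_j/128]$, so its $\gamma_2$-norm is also at most $\theta_j/32$. Since $w_R>\theta_j/16$, the matrix

$$H_R=(S-w_R-G)|_R\,/\,w_R$$

satisfies $\gamma_2(H_R)\le1$. Equation (1) holds on every block, and both of its sides vanish outside the blocks. Lemma 2 completes the proof. □

**Theorem 1** *Let $B\ge1$, and let $P\subset\mathbb R^3$ be a nonempty bounded polyhedron. Suppose that $P$ is defined by inequalities whose coefficients and right-hand sides are integers of absolute value at most $2^B$. Then $P$ has an exact formulation with $\mathcal O(B^{37})$ Lorentz cones. If $P$ has $n$ vertices, each cone has dimension at most $n+1$.*

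*Proof* Write the inequalities as $d_y^Tz\le g_y$ with $d_y\ne0$, and put $\rho=6\cdot8^B$. By Cramer's rule, each vertex lies in $[-\rho,\rho]^3$, and its coordinates have a common denominator at most $\rho$. Divide the $y$th inequality by $\rho\|d_y\|_\infty$. Every nonzero slack then lies in $[\delta,4]$, where $\delta=\rho^{-2}2^{-B}$.

Divide the inequalities into six groups according to the position and sign of a largest entry, in modulus, of $d_y$. In the coordinates $z/\rho$, after a signed permutation, the slack matrix of each group has the form (2). Since $\ell=\mathcal O(B)$, Lemmas 6 and 1 give the result. □

**Theorem 2** *Let $C\subset\mathbb R^3$ be a compact convex set with nonempty interior, and let $z_0$ be the center of its largest inscribed ellipsoid. For every $0<\epsilon\le1/2$, there is a polytope $P$ with*

$$C\subset P\subset z_0+(1+\epsilon)(C-z_0)$$

*that has a formulation with $\mathcal O(\log^{37}(1/\epsilon))$ Lorentz cones. The implied constant does not depend on $C$.*

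*Proof* By John's theorem, after an affine change of variables we have $z_0=0$, and $C$ lies between the centered balls of radii one and three. Take a power of two $h\in(\epsilon/4,\epsilon/2]$. Let $P$ be the convex hull of the cubes of the grid $h\mathbb Z^3$ that meet $C$. Then

$$C\subset P\subset C+[-h,h]^3\subset(1+\epsilon)C.$$

The polytope $P/h$ has integer vertices of size $\mathcal O(1/\epsilon)$. Its facets therefore have integer coefficients with $\mathcal O(\log(1/\epsilon))$ bits, and Theorem 1 applies. □

## 5 Polygons with real data

The bound in Theorem 1 depends on the size of the coefficients. In the plane, this dependence can be removed by weighting the rank-one terms before merging them. Throughout this section, $M\ge2$ is an integer.

### 5.1 Choice of the weights

The first lemma constructs weights by inserting indices in order of decreasing size, in the spirit of the rescaling in [9].

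**Lemma 7** *For positive numbers $e_1,\dots,e_k$, define*

$$E(i,j)=\begin{cases}M^2\max_{i\le g<j}e_g,&i<j,\\ \max\{e_i,\ M\max_{j\le g<i}e_g\},&i>j.\end{cases}$$

*There are $\xi_i,\zeta_i>0$ with $\xi_i\zeta_i=e_i$ and $\xi_i\zeta_j\le E(i,j)/M$ for $i\ne j$.*

*Proof* For distinct $i,j,h$, the definition gives

$$E(i,j)\ge M\min\{e_i,e_j\},\qquad E(i,j)E(j,i)\ge M^2e_ie_j,\qquad E(i,h)\le\max\{E(i,j),E(j,h)\}.$$

For the last inequality, distinguish whether $j$ lies before, between or after $i$ and $h$.

Treat the indices in order of nonincreasing $e_j$, and choose the first pair arbitrarily subject to $\xi_j\zeta_j=e_j$. For a new index $j$, put $\xi_j=\min_hE(j,h)/(M\zeta_h)$, where $h$ runs over the indices already treated, and put $\zeta_j=e_j/\xi_j$. It remains to verify that

$$M^2e_j\,\xi_i\zeta_h\le E(i,j)E(j,h)$$

for all previously treated $i,h$. If $i=h$, this is the second inequality above. If $i\ne h$, the left-hand side is at most $Me_jE(i,h)$. On the right-hand side, both factors are at least $Me_j$, and one is at least $E(i,h)$. □

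The next lemma extracts large subsequences to which Lemma 7 applies.

**Lemma 8** *Let $\lambda_i,\nu_i>0$ and $w_i=\lambda_i\nu_i$ for $1\le i\le k$. Define*

$$F(i,j)=\sum_{i<g<h<j}\lambda_g\nu_h\quad(i<j),\qquad F(i,j)=\sum_{j\le g\le h\le i}\nu_g\lambda_h\quad(i>j).$$

*The indices can be divided into $\mathcal O(M\log(k+1))$ classes and given weights $\xi_i,\zeta_i>0$ such that $\xi_i\zeta_i=w_i$, and $\xi_i\zeta_j\le F(i,j)/M$ for distinct $i,j$ in one class.*

*Proof* Consider a window of $12M+1$ consecutive indices, and let $i_0$ minimize $w_i$ in it. Choose a set $W$ of $6M$ indices of the window that lie on one side of $i_0$. Then $\sum_{g\in W}w_g\ge Mw_{i_0}$. If

$$\sum_{g<h\text{ in }W}\lambda_g\nu_h\ge M^2w_{i_0},$$

select $i_0$. Call it a *right* or *left* index according to the side on which $W$ lies.

Otherwise, the inequalities $w_g\ge w_{i_0}$ show that both $\sum\lambda_g/\lambda_h$ and $\sum\nu_h/\nu_g$, taken over $g<h$ in $W$, are less than $M^2$. Split $W$ into consecutive thirds $W_1,W_2,W_3$. By averaging, some $i\in W_2$ satisfies

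$$\sum_{h\in W_3}\frac{\lambda_i}{\lambda_h}+\sum_{g\in W_1}\frac{\nu_i}{\nu_g}<M.$$

The Cauchy–Schwarz inequality gives $\sum_{W_3}\lambda_h\ge M\lambda_i$ and $\sum_{W_1}\nu_g\ge M\nu_i$. Select $i$, and call it a *middle* index.

Select one index from each of $\lfloor k/(12M+1)\rfloor$ disjoint windows, and keep those of the most frequent kind. Form $E$ on this subsequence. Retaining only the summands of $F$ supplied by the endpoints and by the sets $W$, we obtain the following bounds.

- For right indices, $F(i,j)\ge E(i,j)$ with $e_i=w_i$.
- For left indices, $F(i,j)\ge E(j,i)$, where $E$ is formed in the reversed order with $e_i=w_i$.
- For middle indices, $F(i,j)\ge E(i,j)\nu_j$ with $e_i=\lambda_i$. For $i<j$, pair the set $W_3$ of a selected $g\in[i,j)$ with the set $W_1$ of $j$. For $i>j$, pair $\nu_j$ with $\lambda_i$, or with the set $W_3$ of a selected $g\in[j,i)$.

Lemma 7 now supplies the weights. For left indices we exchange $\xi$ and $\zeta$, and for middle indices we multiply $\zeta_j$ by $\nu_j$.

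If $k\ge12M+1$, this class contains at least $k/(6(12M+1))$ indices. Remove it and repeat, which is valid because deleting indices only decreases $F$. After $\mathcal O(M\log(k+1))$ rounds, at most $12M$ indices remain, and each forms its own class. □

### 5.2 The formulation

**Theorem 3** *Every convex polygon with $n$ vertices has an exact formulation with $\mathcal O(\log^5n)$ Lorentz cones, each of dimension at most $n+1$.*

*Proof* Rotate the polygon so that no edge is vertical. It suffices to factor the columns of the slack matrix that belong to lower edges, since the upper edges are treated in the same way.

*Step 1: a formula for the slacks.* Let $f$ be the convex function describing the lower boundary. The graph of its slope, completed by vertical segments, is a monotone staircase. Mark its corners and a point over the abscissa of each vertex. Repeating the last mark if necessary, we obtain ordered points $(z_j,p_j)$, $0\le j<2^q$, with $q=\mathcal O(\log n)$.

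The slack of a vertex at a lower edge is its height above the graph of $f$, which is a nonnegative rank-one term, plus an entry of

$$D(x,y)=f(z_x)-f(z_y)-p_y(z_x-z_y).$$

With $dz_j=z_j-z_{j-1}$ and $dp_j=p_j-p_{j-1}$, integration of the slope gives

$$D(x,y)=\sum_{y<g<h\le x}dp_g\,dz_h\quad(y\le x),\qquad D(x,y)=\sum_{x<g<h\le y}dz_g\,dp_h\quad(x\le y).\tag{8}$$

Each pair $y<x$ determines a unique dyadic interval $[l,l']$ of indices whose left half contains $y$ and whose right half $[m,l']$ contains $x$. On this rectangle,

$$D(x,y)=D(x,m)+D(m,y)+(z_x-z_m)(p_m-p_y).\tag{9}$$

The three terms are nonnegative and have rank at most one. Pairs with $x<y$ are treated by the reflection $(z,p)\mapsto(-z,-p)$. Thus $D$ is a sum of $6q$ *families* of terms, one for each dyadic length, orientation and position in (9).

*Step 2: classes within a family.* Discard the zero terms. Write each remaining term as $w\,\alpha(x)\beta(y)$, where $0\le\alpha,\beta\le1$ and $\alpha(l')=\beta(l)=1$. Choose $\lambda\nu=w$ by taking $\lambda=z_{l'}-z_m$ for the first and third terms of (9), and $\nu=p_m-p_l$ for the second. Then

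$$D(x,l)\ge w\alpha(x),\quad D(l',y)\ge w\beta(y),\quad z_x-z_l\ge\lambda\alpha(x),\quad p_{l'}-p_y\ge\nu\beta(y).\tag{10}$$

The first two inequalities follow from (9). For the first term, the other two follow from the convexity of $D(x,m)$ in $z_x$ and from $w\le(z_{l'}-z_m)(p_{l'}-p_m)$. For the second term, use the convexity of $D(m,y)=f(z_m)+f^*(p_y)-p_yz_m$ in $p_y$, where $f^*$ is the conjugate of $f$, and $w\le(z_m-z_l)(p_m-p_l)$. For the third term they are immediate.

Number the terms of the family from left to right. Let $x$ be a row of term $i$ and $y$ a column of term $j\ne i$. Grouping the summands in (8) by dyadic intervals and using (10), we get

$$D(x,y)\ge\alpha_i(x)\beta_j(y)F(i,j).$$

Apply Lemma 8, and use the pairs $(\xi_i\alpha_i,\zeta_i\beta_i)$ in Lemma 2. The family needs $\mathcal O(Mq)$ classes, and its matrix $G_\phi$ of cross terms satisfies

$$0\le G_\phi\le D/M.\tag{11}$$

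*Step 3: cross terms.* Put $G=\sum_\phi G_\phi$, summed over the $6q$ families. By (11), $G$ vanishes wherever $D$ does. Fix a rectangle from Step 1, with terms $T_1,T_2,T_3$. On the support of $T_\mu$, let $\chi_\mu$ indicate that $T_\mu$ is the first largest of the three terms, and set $H_\mu=-\chi_\mu G/T_\mu$. These matrices satisfy (1) with $S=D$.

Each ratio $T_{\mu'}/T_\mu$ has rank at most one, so $\chi_\mu$ is the product of two comparisons between a function of $x$ and a function of $y$. By Lemma A.1, its support is a disjoint union of $(q+1)^2$ diagonal families.

On our rectangle, $G_\phi$ vanishes unless $\phi$ has a smaller dyadic length. In that case, $x$ and $y$ always lie in different intervals of that length. Hence $G_\phi$ is supported on a diagonal family, with one rank-one piece for each class.

It follows that $\chi_\mu G_\phi/T_\mu$ is a sum of $(q+1)^2$ matrices, each supported on a diagonal family with rank-one pieces. By (11), their entries are at most $3/M$. Thus

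$$\gamma_2(H_\mu)\le18q(q+1)^2/M.$$

Take $M=18q(q+1)^2$. There are $6q\cdot\mathcal O(Mq)=\mathcal O(q^5)$ classes, and Lemmas 2 and 1 complete the proof. □

## 6 Conclusions

We have shown that polylogarithmically many Lorentz cones approximate every three-dimensional convex body. The formulations are exact for polygons, with a bound in terms of the number of vertices, and for rational three-dimensional polytopes, with a bound in terms of the coefficient size.

This bears directly on iteration bounds. Consider a linear objective and linear equations in $N$ blocks of variables, each block restricted to a polytope as in Theorem 1. Substituting our formulations gives an equivalent SCO problem of order $r=\mathcal O(NB^{37})$, however many inequalities the blocks have. For polygonal blocks with at most $n$ vertices, $r=\mathcal O(N\log^5n)$. Suppose that a strictly feasible primal-dual start $(x^0,s^0)$ of this problem is available, with $\lambda_{\max}(x^0\circ s^0)/\lambda_{\min}(x^0\circ s^0)\le\tau$ and $\tau>1$. By [12, Theorem 1], the unmodified Dikin-type method then reaches gap $\epsilon$ within $\lceil\tau r\log(\operatorname{tr}(x^0\circ s^0)/\epsilon)\rceil$ iterations.

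We do not claim a faster solver. The constants and the cone dimensions are large, and methods that reweight the barrier [10] avoid polynomial dependence on the number of inequalities by other means. The exponents have not been optimized. We have not determined whether $B$ can be replaced by $\log n$ in Theorem 1, and we make no claim in dimension four or higher.

## Appendix A The factorization norm and packing

**Definition A.1** For a real matrix $H$, the number $\gamma_2(H)$ is the minimum of $\max_x\|p(x)\|\cdot\max_y\|q(y)\|$ over all Euclidean factorizations $H(x,y)=p(x)^Tq(y)$.

The function $\gamma_2$ is a norm, and it does not increase on passing to a submatrix, see [11]. The following facts are standard, and we include their short proofs.

**Lemma A.1**

1. *If $H$ has rank at most $d$, then $\gamma_2(H)\le d\max|H(x,y)|$.*
2. *If $H$ is supported on a diagonal family, then $\gamma_2(H)$ is the largest $\gamma_2$-norm of its pieces. The pairwise intersections of two diagonal families form a diagonal family.*
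3. *If $|X|,|Y|\le2^q$, then each of the sets $\{\varphi(x)<\psi(y)\}$ and $\{\varphi(x)\le\psi(y)\}$ is a disjoint union of $q+1$ diagonal families. The functions may take the value $+\infty$.*

*Proof* For Part 1, choose among the rows a basis of the row space that spans the largest volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Take these coefficients as $p(x)$, and the entries of the basis rows as $q(y)$.

For Part 2, scale the factorizations of the pieces so that $\|p(x)\|\le1$, and place them in mutually orthogonal spaces. The statement on intersections follows from the definition.

For Part 3, replace the values by distinct ranks in $\{0,\dots,2^{q+1}-1\}$, breaking ties so that the relation becomes strict inequality of ranks. Sort the pairs by the first binary digit in which the two ranks differ. For a fixed digit, the common prefixes index a diagonal family. □

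**Lemma A.2** *Consider a set of diameter at most $D$ in a normed space of dimension $d$. If its points have mutual distances greater than $\eta$, then it has at most $(1+2D/\eta)^d$ points. In general, it can be divided into at most $(1+4D/\eta)^d$ parts of diameter at most $\eta$.*

*Proof* For the first claim, compare the volumes of the disjoint balls of radius $\eta/2$ around the points with that of a ball of radius $D+\eta/2$. For the second, take a maximal subset with mutual distances greater than $\eta/2$, and assign each point to a nearest member. □
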